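# Feedback Loops Make Globally Optimal Dynamic Bayesian Networks Hard to Learn, Even for Generic Parameters

Claude

*Autonomous unpublished manuscript*

*Exact algorithms for learning a dynamic Bayesian network (DBN) with $n$ variables and in-degree $d$ examine about $n^d$ parent sets. The standard examples that force such a search rest on exact cancellations, which any random perturbation of the parameters destroys. We show that feedback loops can restore the cancellations. A fully observed binary DBN can measure its own tables and then conceal a strongly informative parent set from all mutual information tests of order up to $d/100$. This holds for almost every table of the child and for a whole box of the remaining parameters. Under the sparse noisy parity assumption, we also prove that no algorithm learns randomly perturbed DBNs from stationary time series of length $n^{0.9}$ in polynomial time with an exponent independent of $d$.*

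## 1 Introduction

A DBN describes a set of variables evolving in discrete time, each depending on the previous values of a few parents. Unlike a static Bayesian network, it may contain feedback loops, which makes it a natural model of gene regulation. Allowing loops also simplifies the search for a structure, because the parent sets can be chosen separately.

Dojer [Doj06] used this fact to find globally optimal networks under the MDL and BDe scores. Nguyen, Chetty, Coppel and Wangikar [NCCW11] did the same for the mutual information test (MIT) score of de Campos [dC06], with their GlobalMIT algorithm. These algorithms enumerate all parent sets up to a size limit, so the limit appears in the exponent of the running time. For arbitrary data, Koivisto [Koi06] showed that choosing parents under MDL is LOGSNP-hard. For data generated by a sparse model, the usual obstacle is a variable equal to a noisy parity of its parents; see, for example, [KM17].

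There are good reasons to hope that typical networks are easier. In a static network, accidental independences occur only on a parameter set of measure zero [Mee95]. In the smoothed framework of Spielman and Teng [ST04], a small perturbation removes the parity obstacle for product distributions [KST09] and for sparse Markov random fields [CK25]. Trajectories of Glauber dynamics remove it with no perturbation at all [GMM24]. It is therefore natural to ask whether a DBN with generic parameters can be learned in polynomial time with a fixed exponent.

We answer this negatively when the data consist of separate time series, each shorter than the number of variables, from a network that has reached equilibrium. There are two main results.

- **Constant noise.** For almost every table of a child with $d$ parents, a noisy network can make the child nearly independent of the history of any $d/100$ variables. The residual mutual information is exponentially small in a power of $n$, for every setting of the other tables in a box of constant width. Methods that work through marginal tables then need $n^{\Omega(d)}$ of them (Theorem 2 and Corollary 1).
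- **Arbitrary algorithms.** Unless sparse noisy parities are easy, no algorithm learns DBNs with perturbations of size $\sigma$ in time $F(d)\,\mathrm{poly}(n,1/\sigma)$, for any function $F$ (Theorem 3). Exhaustive search under MIT succeeds on polynomially many samples, so the obstacle is computational.

The idea that regulation can suppress correlations robustly is not new. See Andersen [And13], Kennaway [Ken15], and Blom and Mooij [BM21]. Those works exhibit particular missing dependences and do not give computational lower bounds. Uhler et al. [URBY13] showed that near-violations of faithfulness can have large volume in Gaussian acyclic models. Daniely, Srebro and Vardi [DSV23] proved hardness under parameter perturbation for neural networks, whose internal units are unobserved. In our setting every variable is observed, including all those that carry out the regulation. To our knowledge, no smoothed hardness result was known for fully observed DBNs.

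Three ingredients are borrowed. Reliable computation with bundles of noisy gates is due to von Neumann [vN56]. Reweighting a function to remove its low-order correlations comes from the duality theory of threshold degree [ABFR94]. Folding a linear function of the secret into a noisy parity example is a device of Applebaum et al. [ACPS09].

Section 2 defines the model. Section 3 constructs a network that adapts to its own tables. Sections 4 and 5 derive the two lower bounds, and Section 6 discusses their scope.

## 2 Dynamic Bayesian Networks with Perturbed Tables

All variables take values $\pm1$. Each $X_i$ has a parent set $\mathbf{Pa}_i$ of size at most $d$ and a *table* $\theta_i:\{\pm1\}^{\mathbf{Pa}_i}\to[-1,1]$. Given the past, the values $X_i(t+1)$ are independent with means $\theta_i(X_{\mathbf{Pa}_i}(t))$. A *stationary series* is a run started from a stationary law. Distances between laws are total variation distances. Information is measured in nats, and $\log$ has base 2.

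In a *$\sigma$-perturbed DBN*, the graph is arbitrary and the table entries start at arbitrary values in $[-1+2\sigma,1-2\sigma]$. Each entry is then shifted, once and independently, by a uniform amount in $[-\sigma,\sigma]$. An algorithm *locates the parents* if it outputs, for each $i$, a set of at most $d$ variables containing $\mathbf{Pa}_i$. This asks for less than exact recovery. Success probabilities include the randomness of the perturbation.

We first record why perturbation helps when feedback plays no role.

**Proposition 1.** *Let $j\in\mathbf{Pa}_i$ in a $\sigma$-perturbed DBN. Suppose that the law of $X_{\mathbf{Pa}_i}(t)$ does not depend on $\theta_i$, and that $\mathrm{Var}\,X_j(t)\ge\sigma$. Then, with probability at least $1-\delta$,*
$$|\mathrm{Cov}(X_i(t+1),X_j(t))|\ge\delta\sigma^2 2^{-d}.$$

*Proof.* The covariance is a linear form in the entries of $\theta_i$. The absolute values of its coefficients sum to $E|X_j-EX_j|=\mathrm{Var}\,X_j$, so one of them is at least $\sigma2^{-d}$. The corresponding entry is uniform on an interval of length $2\sigma$, independently of the others. □

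The proposition applies at stationarity to every variable that lies on no directed cycle. It also applies to every variable at the first step from a uniformly random state. In that case non-parents have covariance zero, so pairwise tests recover the graph in time $\mathrm{poly}(n,2^d,1/\sigma)$.

Now consider $N$ independent stationary transitions. Both BIC/MDL and MIT at a fixed significance level give a candidate parent set $A$ the score
$$2N\hat I(X_i(t+1);X_A(t))-\mathrm{pen}(|A|),$$
where $\hat I$ is empirical mutual information and $0\le\mathrm{pen}(|A|)=O_d(\log N)$ for $|A|\le d$.

**Proposition 2.** *For some $N=O_d((n/\sigma)^{O(1)})$, a globally optimal network of in-degree at most $d$ under either score locates the parents of any $\sigma$-perturbed DBN with probability at least $0.9$.*

*Proof.* Put $\kappa=\sigma/(20nd2^d)$. With probability at least $0.95$, any two entries of a table whose arguments differ in one coordinate differ by at least $\kappa$. Given all other variables at time $t$, the variable $X_j(t)$ takes each value with probability at least $\sigma/2$.

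Suppose $A$ omits $j\in\mathbf{Pa}_i$, and write $X_i'=X_i(t+1)$. The chain rule and Pinsker's inequality give
$$I(X_i';X_{\mathbf{Pa}_i})-I(X_i';X_A)\ \ge\ I\big(X_i';X_j\mid X_{(A\cup\mathbf{Pa}_i)\setminus\{j\}}\big)\ \ge\ \sigma\kappa^2/8.$$
By Hoeffding's inequality and continuity of entropy, polynomially many transitions make every estimation error smaller than a quarter of this gap, with probability at least $0.95$. They do the same for $\mathrm{pen}/(2N)$. Hence $A$ is not optimal. □

**Example 1:** Let $Y$ have table $\frac12x_1x_2+\epsilon x_1$, a perturbed noisy parity. With independent fair parents, $Y$ has covariance $\epsilon$ with $X_1$. Suppose the network learns $\epsilon$ and moves the mean of $X_2$ to $-2\epsilon$. Then $Y$ is again independent of each parent separately.

We need this effect to high order. It must be produced by variables whose own tables are perturbed, and whose observed values do not give the answer away.

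## 3 A Network That Adapts to Its Own Tables

Fix $d\ge5$, let $n$ be large, and set
$$M=\lfloor n^{0.01}\rfloor,\qquad L=\lfloor n^{0.9}\rfloor,\qquad U=[d]\times[M].$$
Let $1/n\le\gamma\le1/200$ and $\rho=1-20\gamma$. Let $\lambda$ be an integer with $\log n\le\lambda\le M$.

The network contains a *target* $Y$ and *candidates* $X_u$, $u\in U$. A *background* specifies the parents of every variable except $Y$. Each of these variables is either a *coin*, with no parents, or a *gate*, with at most five parents and an intended Boolean function. Tables $\theta$ for the background are *$\gamma$-accurate* if:

- every gate takes its intended value with probability at least $1-\gamma$, for every configuration of its parents;
- every coin has mean in $[-2\gamma,2\gamma]$.

The network is completed by giving $Y$ a table $f$ and the parents $X_S$, where $S=\{(j,s_j):j\in[d]\}$ and $s\in[M]^d$.

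**Definition 1.** A *rule* consists of a compact set $\Phi$ of tables on $\{\pm1\}^d$, each depending on all $d$ arguments, and a map $f\mapsto h_f$ on $\Phi$. Here $h_f$ is a probability density relative to the uniform law on $\{\pm1\}^d$. Its entries are rational functions of $f$ with rational coefficients and no pole on $\Phi$.

We fix a rule. Constants below may depend on $d$ and on the rule, but exponents written $O(1)$ are absolute.

**Definition 2.** A *record* is a triple $(\mu,x,y)\in\{\pm1\}^U\times\{\pm1\}^U\times\{\pm1\}$. Write $x=\mu e$, with coordinatewise multiplication. Under the law $Q_0$, all the $\mu_u$, $e_u$ and $y$ are independent, with means $0$, $\rho$ and $0$ respectively. The law $Q_{S,f}$ has density
$$\Lambda=h_f(\mu_S)\,\big(1+y\,f(x_S)\big)\tag{1}$$
relative to $Q_0$.

We shall build a background whose time series reveal essentially nothing beyond independent records from $Q_{S,f}$.

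### 3.1 The Controller

We begin with a noiseless device. The controller is a one-tape Turing machine with $O(M^2)$ cells. Its control state is stored in the cell under the head, so each cell holds $O(1)$ bits. The initial tape contains $M$, $\lambda$ and $O(\lambda)$ bits of $\rho$.

There are $dM+1$ special cells, called *ports*, at mutual distance at least three. One belongs to $Y$ and one to each $u\in U$. Port $u$ holds an output bit $c_u$.

In a *round*, the $X_u$ are drawn independently with means $a_u(c_u)$, and $Y$ is drawn with mean $f(X_S)$. Each cell is then updated from its own content, the contents of its two neighbours, a fresh coin and, at a port, the value of $X_u$ or $Y$. The machine does not know $S$, $f$ or the numbers $a_u(\pm1)$. We require only that
$$a_u(1)\ge\rho,\qquad a_u(-1)\le-\rho.\tag{2}$$

**Algorithm 1** The controller

1. For each $u$ and each sign $z$, set $c_u=z$ and estimate $a_u(z)$.
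2. For each $z\in\{\pm1\}^d$, set $c_{(j,v)}=z_j$ for all $j,v$ and estimate the mean $F(z)$ of $Y$. For each $u$, also estimate that mean with $c_u$ alone reversed.
3. For each $j$, let $s_j$ be the $v$ for which reversing $c_{(j,v)}$ produced the largest change. Recover $f$ from $F$.
4. Draw $\mu\in\{\pm1\}^U$ with density $h_f(\mu_S)$. Independently for each $u$, set $c_u=1$ with probability
$$\frac{\rho\mu_u-a_u(-1)}{a_u(1)-a_u(-1)},$$
and set $c_u=-1$ otherwise.
5. Erase all data except $c$, park the head and halt.

Let $\nu$ be the law of $c$ when step 4 uses exact values. If $X$ and $Y$ are then drawn from $c$, we have $E[X_u\mid\mu]=\rho\mu_u$. Thus $(\mu,X,Y)$ has law $Q_{S,f}$. Given this record, the $c_u$ are independent, and the law of $c_u$ is determined by $(\mu_u,X_u)$, $a_u$ and $\rho$. We call it the *local posterior*. It involves neither $S$ nor $f$.

**Proposition 3.** *There is a constant $C_1$ such that, for every $S$ and every $f\in\Phi$, the controller halts within $T_0=2^{C_1\lambda}$ rounds. Its final configuration is determined by $c$, whose law is within $2^{-4\lambda}$ of $\nu$.*

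*Proof.* Use $2^{13\lambda}$ readings for each of the $O(M)$ estimates. By Hoeffding's inequality, all are accurate to $2^{-6\lambda}$ except with probability $O(M)\exp(-2^{\lambda-1})$.

The map $f\mapsto F$ is a tensor product of $d$ stochastic $2\times2$ matrices, whose inverses are bounded by (2). So $F$ depends on every argument. By compactness, the largest effect of reversing its $j$th argument is bounded below by a positive constant. Reversing $c_{(j,v)}$ has that effect if $v=s_j$, and has no effect otherwise. Step 3 therefore finds $S$, and finds $f$ to within $O(2^{-6\lambda})$.

The map $f\mapsto h_f$ is Lipschitz near $\Phi$. After clipping and normalising, each of the $O(M)$ probabilities used in step 4 is accurate to $O(2^{-6\lambda})$. Sampling needs $O(M\lambda)$ random bits. Take each to be a product of $10\lambda$ coins, so that its bias is at most $2^{-10\lambda}$. Since $M\le2^\lambda$, the errors sum to less than $2^{-4\lambda}$. The computation uses $O(M\lambda)$ cells and $2^{O(\lambda)}$ rounds. □

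### 3.2 Reliable Computation with Unknown Noisy Gates

Let $J$ be a large integer, $\ell=\lceil\log J\rceil$ and $w=5^\ell=O(J^{7/3})$. A *bundle* is a list of $w$ variables, regarded as the leaves of a complete 5-ary tree. Relative to a bit $z$, a leaf is *sound* if it equals $z$, and an inner vertex is sound if at least four of its children are. The bundle *encodes* $z$ if the root is sound.

A *gadget* for a Boolean function of at most two bits has one input bundle for each bit, and one output bundle. Every output variable has its own tree of majority-of-five gates over each input bundle, and applies the function to the roots. A gadget occupies $\ell+1$ layers, which we call a *stage*. A *wire* is a chain of identity gadgets.

Besides correctness, we need a wire to forget its pattern of errors, since that pattern could carry information about $S$.

**Proposition 4.** *For any $\gamma$-accurate tables and large $J$:*

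*(a) If the variables of a bundle are independent, and each differs from $z$ with probability at most $1/20$, then the bundle encodes $z$ except with probability $2^{-J}$.*

*(b) Given input bundles that encode bits, the outputs of a gadget are independent, and each is wrong with probability at most $5\gamma$. If one encoded bit determines the value of the function, the other input bundle may be arbitrary.*

*(c) Start a wire of $J$ stages from two bundles that encode the same bit. The two laws of its last bundle are within $2^{-J/2}$.*

*Proof.* (a) Let $p_i$ be the largest probability that a vertex of height $i$ is unsound. Then $10p_{i+1}\le(10p_i)^2$ and $10p_0\le1/2$.

(b) A majority at a sound vertex can be wrong only if two of four designated sound children are wrong. Since $\gamma+6(2\gamma)^2\le2\gamma$, induction shows that the gate at every sound vertex errs with probability at most $2\gamma$. Two roots and the output gate contribute at most $5\gamma$. Different outputs use disjoint gates.

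(c) Couple the two runs by giving each gate a common uniform number $\omega\in[0,1]$. The gate outputs $1$ when $\omega$ is below its conditional probability of $1$. Thus it computes its intended function in both runs whenever $\gamma<\omega<1-\gamma$. Let $\delta_j$ be the largest probability of disagreement at a variable of bundle $j$.

Condition on bundle $j-1$ in both runs. By (a) and (b), both encode the bit except with probability $2J2^{-J}$. When they do, the pairs of values at the different positions of bundle $j$ are independent. Each value is wrong with probability at most $1/20$. The same bound holds at every majority gate in the next stage, because $\gamma+10/20^3\le1/20$.

Such a gate disagrees between the runs only if some child disagrees and, in addition, one of the following occurs:

- $\omega\notin(\gamma,1-\gamma)$;
- two of the other four children are wrong in one of the runs.

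The additional event is independent of that child. Its probability is at most $2\gamma+12/20^2\le1/25$. So the conditional disagreement probability at a root is at most $25^{-\ell}$ times the sum of those at its $5^\ell$ leaves. An output disagrees only if its root does. Averaging gives
$$\delta_{j+1}\le\delta_j/5+2J2^{-J}\qquad(j\ge1).$$
The required distance is at most $w\delta_J\le w(5^{1-J}+3J2^{-J})\le2^{-J/2}$. □

### 3.3 The Network and Its Time Series

Put $b=C_2\lambda$, $T_1=4\lambda3^b$ and $J=C_3\lambda$. Choose the integer $C_2$, and then $C_3$, so large that
$$T_0(2/3)^b\le2^{-4\lambda},\qquad 3nT_12^{-J/2}\le2^{-4\lambda}.\tag{3}$$

The background is a ring of layers. Every gate has its parents in the preceding layer. One trip around the ring performs one round of the controller, in four parts.

1. *Delay.* Each bit of the controller passes along its own wire of $L+J$ stages.
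2. *Output.* These wires continue for $J$ stages. Alongside them, each $c_u$ is fed into a further *private wire* of $J$ stages.
3. *Probe.* There are three layers. The first contains the coins and the $X_u$, where $X_u$ copies one variable at the end of its private wire. The second contains $Y$. Each coin, each $X_u$ and $Y$ is read by $w$ copy gates in the next layer, which form a bundle. All bundles still needed are carried to the third layer by copying variable by variable.
4. *Update.* Each cell is updated by its own constant-size circuit of gadgets. A separate circuit tests whether $b$ extra *reset coins* all equal $1$. If they do, a last stage replaces every bit by its initial value. Wires equalise the depths.

The ring has $O(LM^2w^2)=O(n^{0.97})$ variables. We add isolated coins to reach $n$. The construction takes time $n^{O(1)}$ and does not use $S$ or $f$.

Define $a_u(z)$ as the mean of $X_u$ when its private wire starts from the constant bundle $z$. Then $X_u\ne z$ with probability at most $6\gamma+J2^{-J}\le10\gamma$, so (2) holds. Copying in the probe raises error probabilities to at most $8\gamma\le1/20$, so Proposition 4(a) applies there too.

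**Theorem 1.** *For any $\gamma$-accurate tables $\theta$, there is a randomised map $\mathrm{Sim}_\theta$ from $n$ records to a series of length $L$, not depending on $S$ or $f$, with the following properties.*

*(a) Take any $S$, any $f\in\Phi$ and any initial state. After $2^{C\lambda}$ or more steps, where $C$ is a constant, the next $L$ states are within $2^{-\lambda}$ in law of $\mathrm{Sim}_\theta$ applied to independent records from $Q_{S,f}$. In particular, this holds for a stationary series.*

*(b) There are disjoint sets of variables $Z_u$, $u\in U$, none containing $Y$, with the following property. The output on any set $W$ of variables uses only the entries $y$ of the records, and the entries $(\mu_u,x_u)$ for which $Z_u$ meets $W$. Moreover, each output pair $(X_U(t),Y(t+1))$ is the pair $(x,y)$ of a record, and this $y$ affects no output before time $t+1$.*

*(c) Given $\theta$, the map can be run in time $(n/\xi)^{O(1)}$ with an additional error $\xi$ in (a).*

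*Proof.* Let the ring have $D\le n$ layers. Assign the variables of layer $i$ at time $t$ to *thread* $t-i \bmod D$. Each thread advances around the ring by one layer per step. Given the initial state, the threads are independent. The isolated coins can be sampled directly. It therefore suffices to simulate one thread from one record, with error $O(2^{-4\lambda})$.

*The starting point.* Number the stage boundaries of the delay from $0$ to $L+J$. Let $P$ be the last boundary numbered at least $J$ that the thread reaches by its first observed time. Let $P'$ be the boundary $J$ stages before $P$.

Between $P'$ and the end of the observation, the thread enters parts 2–4 at most once. Indeed, its next arrival at boundary $J$ comes after the first observed time, and it then needs more than $L$ steps to leave the delay.

*The state at $P'$.* Suppose a round begins with bundles that encode a configuration of the controller. Except with probability $n2^{-J}$, every bundle in the round encodes the value dictated by that configuration, the coins, $X_U$ and $Y$. Given correctly encoding inputs to the private wires, the $X_u$ are independent. By Proposition 4(c), each is within $2^{-J/2}$ of the law with mean $a_u(c_u)$. So the round can be coupled with a round of the noiseless controller, including resets, with error at most $3n2^{-J/2}$.

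The reset circuit reads only fresh coins. By Proposition 4(b), a reset therefore produces the initial configuration, within the same error, even if the old bundles encode nothing.

Consider the $T_1$ complete rounds before $P'$. Resets occur independently, each with probability between $3^{-b}$ and $(2/3)^b$. By (3), except with probability $O(2^{-4\lambda})$:

- some reset occurs in these rounds;
- the coupling holds from the first reset up to $P'$;
- no reset occurs in the last $T_0$ rounds.

Conditional on the reset times, the noiseless controller runs as in Proposition 3. Hence, up to error $O(2^{-4\lambda})$, the bundles at $P'$ encode the halted configuration with $c\sim\nu$.

Replace these bundles by constant bundles with the same values. By Proposition 4(c), this changes the law at $P$, and hence of everything observed, by at most $n2^{-J/2}$.

*The simulator.* Given a record $(\mu,x,y)$, draw each $c_u$ from its local posterior. Start at $P'$ with constant bundles for the halted configuration. Run forward with the tables $\theta$, making two exceptions:

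- draw each private wire conditionally on $X_u=x_u$ (arbitrarily if this event has probability zero);
- set $Y=y$.

For a record from $Q_{S,f}$, we have $c\sim\nu$. Given $c$, the $x_u$ are independent with means $a_u(c_u)$. Given $(c,x)$, the mean of $y$ is $f(x_S)$.

The simulation thus differs from a true run from the constant bundles in only one respect. It draws $X_u$ with mean $a_u(c_u)$, rather than with the mean determined by the actual input to its private wire. This costs at most $3n2^{-J/2}$. All other conditional laws agree. Summing over the threads and using $n\le2^\lambda$ proves (a).

For (b), let $Z_u$ contain $X_u$, its private wire and the bundles that read it. Add all wires, coins and circuits belonging to port $u$ or to its two neighbouring cells. These sets are disjoint by the spacing of the ports. The pair $(\mu_u,x_u)$ enters the simulation only at port $u$. At most one update is crossed, so its influence stays in $Z_u$. The remaining claims hold by construction.

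For (c), estimate the $a_u(\pm1)$ by simulating the private wires. The denominators in the local posteriors are at least $10\gamma\ge10/n$, so polynomial accuracy suffices. Draw the conditioned wires by rejection. Averaged over the value of $X_u$ in a true run, this takes at most two trials in expectation. By Markov's inequality, stopping after $O(n^2/\xi)$ trials for each wire costs at most $\xi/2$ in total, in addition to errors of the order already counted. □

## 4 Hiding Almost Any Table from Mutual Information Tests

In this section $\gamma=1/200$, so $\rho=0.9$. Put $r=\lfloor d/100\rfloor$. We write $\mu^A=\prod_{j\in A}\mu_j$, and take inner products under the uniform law on $\{\pm1\}^d$.

It is not enough to make $y$ independent of every $r$ coordinates of $x$, because the network also exposes information about $\mu$. The following rule handles both.

**Proposition 5.** *For large $d$, there is a rule whose set $\Phi$ fills at least a fraction $1-2^{-d/20}$ of $[-1,1]^{2^d}$ and has these properties.*

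*(a) Every $f\in\Phi$ satisfies $h_f\ge1/2$ and $\langle f,f\rangle\ge1/4$.*

*(b) If $R\subseteq U$ and $|R\cap S|\le r$, then $(\mu_R,x_R,y)$ has the same law under $Q_{S,f}$ as under $Q_0$.*

*Proof.* Define $\psi(1)=\frac{1-\rho}{1+\rho}$ and $\psi(-1)=-\frac{1+\rho}{1-\rho}$. For a sign $e$ with mean $\rho$,
$$E\psi(e)=-\rho,\qquad E[e\psi(e)]=1,\qquad E|\psi(e)|=1.$$
For $B\subseteq[d]$, let
$$T_Bf(\mu)=E_e\Big[f(\mu e)\prod_{j\in B}\psi(e_j)\Big].$$
Then $|T_Bf|\le1$ for every table $f$. In the basis of characters, $T_B$ is a tensor product of diagonal matrices. The factor is $\mathrm{diag}(1,\rho)$ for $j\notin B$ and $\mathrm{diag}(-\rho,1)$ for $j\in B$. These two diagonals are orthogonal, and $\|T_B\|\le1$.

Put $\tau=\frac13\big(\frac{1+\rho^2}{2}\big)^d\ge\frac13 2^{-0.145d}$. Consider the functions
$$\mu^A\quad(|A|\le r),\qquad\qquad \tau^{-1/2}\mu^AT_Bf\quad(|A|,|B|\le r).\tag{4}$$
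There are at most $2K^2$ of them, where $K=\sum_{i\le r}\binom di\le2^{0.081d}$. Let $\Gamma$ be their Gram matrix. Draw the entries of $f$ independently and uniformly from $[-1,1]$.

The first family in (4) is orthonormal. An entry of $\Gamma$ between the two families has mean zero and variance at most $2^{-d}/\tau$. An entry within the second family equals
$$\tau^{-1}2^{-d}f^{\mathsf T}Hf,\qquad H=T_B\,\mathrm{diag}(\mu^{A\triangle A'})\,T_{B'}.$$
In the character basis, we see that $\mathrm{tr}\,H=(1+\rho^2)^d$ if $(A,B)=(A',B')$, and $\mathrm{tr}\,H=0$ otherwise. Also $\mathrm{Var}(f^{\mathsf T}Hf)\le2\|H\|_F^2\le2^{d+1}$. Hence $E\Gamma=I$ and
$$E\|\Gamma-I\|_F^2\le 8K^42^{-d}/\tau^2\le72\cdot2^{-0.386d}.$$

Let $\Phi$ consist of the tables with $\|\Gamma-I\|_F\le2^{-d/6}$ and $\langle f,f\rangle\ge1/4$. By the inequalities of Markov and Chebyshev, its complement has probability at most $72\cdot2^{-0.052d}+13\cdot2^{-d}$. This is at most $2^{-d/20}$ for large $d$. Every $f\in\Phi$ depends on each argument $j$, since otherwise $T_{\{j\}}f=-\rho T_\emptyset f$ and $\Gamma$ would be singular.

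Let $h_f$ be the function in the span of (4) that has inner product $1$ with the constant function and $0$ with every other member. It does not depend on the scaling $\tau^{-1/2}$, so it is rational in $f$ with rational coefficients. It has no pole on $\Phi$. Its coefficient vector is within $2\cdot2^{-d/6}$, in Euclidean norm, of that of the constant function. Therefore
$$\|h_f-1\|_\infty\le2\cdot2^{-d/6}\cdot\sqrt2K\,\tau^{-1/2}\le5\cdot2^{-0.013d}\le\tfrac12.$$
This gives a rule and proves (a).

For (b), every function of at most $r$ pairs $(\mu_j,e_j)$ is a linear combination of the functions $\phi=\mu^A\prod_{j\in B}\psi(e_j)$ with $|A|,|B|\le r$. The definition of $h_f$ gives
$$E_{Q_0}[h_f(\mu_S)\phi]=E_{Q_0}\phi,\qquad E_{Q_0}[h_f(\mu_S)f(x_S)\phi]=0.$$
Coordinates outside $S$ are independent of the rest and have the same law under both measures. Now (1) gives (b). □

**Theorem 2.** *Let $d$ be large, let $n$ be large in terms of $d$, and let $\Phi$ be as in Proposition 5. There is a background on $n$ variables such that, for all $\frac1{200}$-accurate tables, every $S$ and every $f\in\Phi$, a stationary series satisfies*
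$$I\big(Y(L);X_S(L-1)\big)\ge\tfrac1{20},$$
*whereas every set $W$ of at most $\lfloor d/100\rfloor$ variables satisfies*
$$I\big(Y(L);X_W(1),\ldots,X_W(L-1)\big)\le2^{1-M}.$$

*Proof.* Apply Theorem 1 with $\lambda=M$. Under $Q_{S,f}$, the bit $y$ is fair and $x_S$ has density at least $1/2$. Pinsker's inequality gives $I(y;x_S)\ge\frac12Ef(x_S)^2\ge1/16$. The first claim follows by continuity.

Let $P_0$ be the law of $\mathrm{Sim}_\theta$ on records from $Q_0$. It involves neither $S$ nor $f$. Theorem 1 and Proposition 5(b) give the following fact.

> $(*)$ If $W$ meets at most $r$ of the sets $Z_u$, $u\in S$, then the stationary series on $W$ is within $2^{-M}$ of its law under $P_0$.

Apply $(*)$ to $W\cup\{Y\}$. Under $P_0$, the value $Y(L)$ is a fair coin independent of the past. So in the true network, its conditional mean $m$ given the history of $W$ satisfies $E|m|\le2^{1-M}$. A sign with mean $m$ has entropy at least $(1-|m|)\ln2$, and the second claim follows. □

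The remaining dependences need not vanish, so there is no conflict with measure-zero results such as [Mee95]. They are, however, exponentially small throughout the parameter region. Proposition 1 shows that this cannot happen unless $Y$ lies on a feedback loop.

### 4.1 Complexity Bound

Score-based and constraint-based methods work through marginal tables. We model this by a *table query*, which names at most $\sqrt M$ variables. The answer may be any law within $2^{-M}$ of the law of their stationary series of length $L$.

**Corollary 1.** *Fix the background tables and $f$ in Theorem 2. Any adaptive randomised algorithm that locates the parents from table queries with probability at least $2/3$, for every $S$, needs at least*
$$2^{-d-1}M^{(r+1)/2}=n^{\Omega(d)}$$
*queries.*

*Proof.* Choose $S$ uniformly, and answer from $P_0$ whenever $(*)$ permits. Consider the run in which all answers come from $P_0$. It is independent of $S$, so it outputs $S$ with probability at most $M^{-d}$. Each of its queries meets more than $r$ of the sets $Z_u$, $u\in S$, with probability at most $2^dM^{-(r+1)/2}$. Until that happens, the two runs coincide. With $q$ queries, the success probability is therefore at most $M^{-d}+q2^dM^{-(r+1)/2}$. □

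Exhaustive search finds $S$ with $O(n^d)$ queries, so its exponent is optimal up to a constant factor in this model.

## 5 Hardness for Arbitrary Learning Algorithms

We now let the learner read all the raw data. In the *$k$-sparse noisy parity problem* there is a secret $s\in[M]^k$. An example is a pair $(z,z_0)$. Here $z$ is uniform on $\{\pm1\}^{[k]\times[M]}$, and $z_0$ is $\prod_iz_{(i,s_i)}$, reversed with probability $1/4$.

**Assumption 1.** *(sparse noisy parity) There is no constant $C$ such that, for every $k$, the secret can be found with probability at least $1/2$ in time $O_k(M^C)$.*

The usual version, with an arbitrary secret set of size $k$, reduces to this one by random partitioning of the variables. The best algorithms known to us, such as [Val15], have exponents that grow linearly with $k$.

The rule of Section 4 does not suffice for a reduction, because its records involve parities of proper parts of the secret. We instead repeat each secret index $g$ times, and cancel every term that omits an index altogether.

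Let $d=kg$, and split $[d]$ into groups $G_1,\ldots,G_k$ of size $g$. Call $V\subseteq[d]$ *full* if it meets every group. Let $\mathcal U$ be the span of the characters $\mu^V$ with $V$ not full, and let $\Pi$ be the orthogonal projection onto $\mathcal U$. Let $\mathcal E$ consist of the $e\in\{\pm1\}^d$ with at most $m$ negative entries, and write $f_e(\mu)=f(\mu e)$. Finally, $\|\hat f\|_1$ is the sum of the absolute Fourier coefficients of $f$.

**Proposition 6.** *For all $k\ge2$ and $m\ge1$, there are an integer $g\ge3$ and a rule whose set $\Phi$ is a cube of positive width. Its centre $f^*$ satisfies $\|f^*\|_\infty\le1/4$, and every $f\in\Phi$ satisfies*
$$\Pi(h_f-1)=0,\qquad\Pi(h_ff_e)=0\quad(e\in\mathcal E),\tag{5}$$
$$\|\widehat{h_f-1}\|_1+\|\widehat{h_f}\|_1\|\hat f\|_1\le\tfrac12.\tag{6}$$

*Proof.* Add an index $\circ$, with $f_\circ=1$. Define a linear map on $\mathcal U^{\mathcal E\cup\{\circ\}}$ by
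$$\Psi_f(p)=\sum_ef_e\,p_e.$$
We first find $f^*\perp\mathcal U$ for which $\Psi_{f^*}$ is injective.

Let $f$ consist of independent fair signs, and put $\delta=2^{-g/4}$. For distinct indices $e,e'$, the values of $\phi=f_ef_{e'}$ are fair signs. They are independent, except that they may be equal in disjoint pairs. A linear form in them with a unit coefficient vector thus exceeds $t$ in absolute value with probability at most $2\exp(-t^2/4)$. We use this twice.

- Fix all groups but one. The average of $\phi$ over that group exceeds $\delta$ in absolute value with probability at most $2\exp(-2^{g/2}/4)$.
- Fix all groups but two, so that $\phi$ is a $2^g\times2^g$ matrix. Its operator norm is at most twice the largest value of its bilinear form on a $1/4$-net of the sphere, which can be taken of size at most $9^{2^g}$. So the norm exceeds $\delta2^g$ with probability at most $2\cdot81^{2^g}\exp(-2^{3g/2}/16)$.

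Since $|\mathcal E|\le(kg+1)^m$, the number of such events is $2^{kg}$ times a polynomial in $g$. For large $g$, we may fix an $f$ for which none occurs.

Suppose $p$ does not depend on $G_i$ and $p'$ does not depend on $G_{i'}$. Then $|\langle\phi p,p'\rangle|\le\delta\|p\|\|p'\|$. This follows from the first bound if $i=i'$ and from the second otherwise, together with the Cauchy–Schwarz inequality. Every member of $\mathcal U$ is an orthogonal sum of $k$ such functions. So the inequality holds on all of $\mathcal U$ with $k\delta$ in place of $\delta$. Consequently,
$$\|\Psi_f(p)\|^2\ge(1-|\mathcal E|k\delta)\sum_e\|p_e\|^2.$$

Let $E_i$ denote averaging over $G_i$. Since $\Pi=I-\prod_i(I-E_i)$, the first bound with $\phi=f$ gives $\|\Pi f\|_\infty\le2^k\delta$. Replacing $f$ by $f^*=f-\Pi f$ changes $\Psi_f$ by at most $\sqrt{|\mathcal E|}\,2^k\delta$ in operator norm. Thus $\Psi_{f^*}$ is injective for large $g$. Scale $f^*$ by a positive rational so that $\|\widehat{f^*}\|_1\le1/4$. This preserves injectivity.

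For $f$ near $f^*$, let $\beta_f$ have component $0$ at $\circ$ and component $\Pi f_e$ at each $e\in\mathcal E$. Define
$$h_f=1-\Psi_f(\Psi_f^{\mathsf T}\Psi_f)^{-1}\beta_f.$$
The adjoint is given by $\Psi_f^{\mathsf T}q=(\Pi(f_eq))_e$. Hence $\Psi_f^{\mathsf T}(h_f-1)=-\beta_f$, which is (5).

Translations preserve $\mathcal U$, so $\beta_{f^*}=0$ and $h_{f^*}=1$. By continuity, both injectivity and (6) hold on a small closed cube $\Phi$ around $f^*$. There $h_f$ is rational without poles, and (5) and (6) make it a density. Injectivity also makes the $f_e$ distinct, so $f$ depends on every argument. □

**Theorem 3.** *Fix $0<\epsilon\le1$ and let $\sigma=n^{-\epsilon}$. Under Assumption 1, there is no constant $C_0$ with the following property: for every $d$, some algorithm running in time $O_d(n^{C_0})$ locates the parents of every $\sigma$-perturbed binary DBN of in-degree at most $d$, with probability at least $2/3$, given access to independent stationary series of length $\lfloor n^{0.9}\rfloor$.*

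*Proof.* Suppose $C_0$ exists. Given $k\ge2$, take the rule of Proposition 6 with $m=\lceil(C_0+2)/\epsilon\rceil$. For a parity instance of size $M$, set
$$n=M^{100},\qquad\gamma=2\sigma,\qquad\lambda=\lceil(C_0+1)\log n\rceil,\qquad\xi=n^{-C_0-1}.$$

*The network.* Build the background of Section 3. Before perturbation, give each gate $1-2\sigma$ times its intended function, each coin the mean $0$, and $Y$ the table $f^*$. Let
$$S=\{(j,s_i):i\in[k],\ j\in G_i\},$$
where $s$ is the unknown secret.

The reduction draws the perturbation itself. It obtains background tables $\theta$ and a table $f$. For large $n$, the former are $\gamma$-accurate and the latter lies in $\Phi$. Keeping $O(\log n)$ bits of each real number adds only $o(1)$ to the total error. By Theorem 1, it remains to produce records from $Q_{S,f}$ without knowing $s$.

*One Fourier term.* Let $V$ be full, and let $T\subseteq[d]$, $a\in\{0,1\}$ and $\eta=\pm1$. We show how one parity example gives a record with density
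$$1+\tfrac12\,\eta\,y^a\mu_S^Ve_S^T\tag{7}$$
relative to $Q_0$.

Choose $j_i\in V\cap G_i$ for each $i$. Draw $e$, $y$ and all rows $\mu_{(j,\cdot)}$ with $j\notin\{j_1,\ldots,j_k\}$ as under $Q_0$. Obtain $z'$ by multiplying the first row of $z$ by $\eta y^az_0$. Given the values already drawn, $z'$ has density $1+\frac12\eta y^a\prod_iz'_{(i,s_i)}$. Now set
$$\mu_{(j_i,v)}=z'_{(i,v)}\prod_{j\in (V\cap G_i)\setminus\{j_i\}}\mu_{(j,v)}\prod_{j\in T\cap G_i}e_{(j,v)}.$$
This is a bijection from $z'$ to the missing rows. It satisfies $\prod_iz'_{(i,s_i)}=\mu_S^Ve_S^T$, which proves (7).

*A whole record.* Expanding (1) gives
$$\Lambda=1+\sum_{V\ne\emptyset}\widehat{h_f}(V)\,\mu_S^V+y\sum_{V,T}\widehat{h_f}(V\triangle T)\,\hat f(T)\,\mu_S^Ve_S^T.$$
Let $\Lambda'$ retain the constant and the terms with full $V$. By (6), the absolute values of its nonconstant coefficients sum to at most $1/2$. So $\Lambda'$ is a mixture of $1$ and densities of the form (7), in which a term with coefficient $\alpha$ has weight $2|\alpha|$. The reduction can therefore sample from $\Lambda'$.

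By (5), we have $\Lambda=\Lambda'$ whenever $e_S\in\mathcal E$. Under both laws, the $e_u$ are independent and negative with probability $20\sigma$. The distance between the two laws is thus at most
$$2^d(20\sigma)^{m+1}=O_k(n^{-C_0-2}).$$

*Running the learner.* The learner requests $O_k(n^{C_0})$ series. Generate each from $n$ fresh records by Theorem 1. The total error is
$$O_k(n^{C_0})\big(n\cdot n^{-C_0-2}+2^{-\lambda}+\xi\big)=o(1).$$
With probability at least $2/3-o(1)$, the learner returns a set of at most $d$ variables containing the $d$ parents of $Y$. This set is $S$, and it reveals $s$. The running time is $O_k(M^C)$, where $C$ depends on $C_0$ but not on $k$. This contradicts Assumption 1. □

**Corollary 2.** *Under Assumption 1, no algorithm running in time $F(d)\,\mathrm{poly}(n,N)$ finds, with probability at least $0.9$, a globally optimal DBN of in-degree at most $d$ under MIT or BIC/MDL. This holds even when the data are $N$ independent stationary transitions of an $n^{-\epsilon}$-perturbed DBN of in-degree at most $d$.*

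*Proof.* With the sample size of Proposition 2, such an algorithm would locate the parents with probability at least $0.8$, contrary to Theorem 3. □

The proof of Theorem 3 uses $\lambda=O(\log n)$. By Theorem 1(a), stationarity can therefore be replaced by a polynomial waiting time from any initial state, with an exponent that may depend on $d$ and $C_0$. By Proposition 1, the same networks are easy to learn if they are observed immediately after their state is randomised.

## 6 Conclusion

Generic parameters do not remove the dependence of the exponent on the in-degree in DBN learning. Feedback allows a network to measure the perturbation, compensate for it and erase the measurements, even though every variable is noisy and observed. For methods based on marginal tables, the exponent of exhaustive search is optimal up to a constant factor. For arbitrary methods, no fixed exponent is possible under the sparse noisy parity assumption.

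The networks are engineered, their out-degrees are unbounded, and the constants are large. We do not claim that biological networks behave in this way. The results show that a guarantee for a fast learner needs a hypothesis beyond genericity, such as a restriction on the feedback or the ability to intervene.

Two questions remain open. Our bounds allow many series, but each has length at most $n^{0.9}$. A much longer series would see the stored vectors $c$ repeatedly, and our proof does not cover it. In addition, for perturbations of constant size we have a lower bound only against table queries, since Theorem 3 uses $\sigma=n^{-\epsilon}$.
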